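# When Does Bi-Level MAML Need Gradient Clipping? A Sharp Threshold at $3+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature of the bi-level MAML (B-MAML) objective can grow with the norm of the meta-gradient, and this has been taken as a reason to clip meta-gradients. We determine when clipping is needed. The answer depends on the condition number $\kappa$ of the inner problem, and it changes at $\kappa_\star=3+2\sqrt2$.

Below $\kappa_\star$, plain SGD attains the optimal rate with a step size that ignores the initialization. Above $\kappa_\star$, every constant step size diverges on some task with a strongly convex quadratic test loss. With initial gap $\Delta$, optimally tuned gradient descent needs $\Theta(\Delta/\varepsilon^2)$, $\Theta(\Delta^{5/4}/\varepsilon^2)$ and $\Theta(\Delta^{3/2}/\varepsilon^2)$ steps to reach $\varepsilon$-stationarity below, at and above the threshold.

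The finite-difference estimators of FO-B-MAML behave better than the exact meta-gradient they approximate: suitably tuned, they need no clipping for any $\kappa$. We find their complexity in all three regimes. For vanilla MAML with $K$ inner steps of size $\alpha$ on $\hat L_1$-smooth losses, the threshold is $\alpha\hat L_1=\sin(\pi/4K)$.

## 1 Introduction

Optimization-based meta-learning trains an initialization from which new tasks are learned quickly. MAML (Finn et al., 2017) adapts to a task by a few gradient steps. Its bi-level variant (Rajeswaran et al., 2019) adapts by solving a proximal problem. In both cases the meta-objective can have unbounded curvature even though every loss is smooth (Fallah et al., 2020; Mishchenko et al., 2023).

Convergence analyses deal with this in three ways:

- **Bounding the gradients**, by assuming Lipschitz test losses. This excludes least squares.
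- **Adapting the step size** to the gradient norm, for instance by clipping.
- **Tuning to the initialization**, with a constant step size that shrinks as the initial gap grows.

Chayti & Jaggi (2024) introduce FO-B-MAML, which estimates the meta-gradient from two perturbed inner solutions. They also show that the B-MAML objective is $(\mathcal L_0,\mathcal L_1)$-smooth, and on this basis they recommend clipping. However, generalized smoothness is only an upper bound on curvature, and B-MAML objectives form a special subclass. We ask whether clipping helps on this subclass, and whether the answer changes when the meta-gradient is replaced by a finite difference.

**Contributions:**

1. **No Clipping Below the Threshold.** For $\kappa<\kappa_\star$, plain SGD attains the optimal rate without Lipschitz test losses (Theorem 1). This covers the whole regime in which Chayti and Jaggi prove generalized smoothness.
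2. **Necessity Above the Threshold.** For $\kappa>\kappa_\star$, a fixed rule that rescales the exact meta-gradient according to its norm can converge on all instances only if its steps have bounded length (Theorem 2).
3. **Stability of Finite Differences.** Unclipped FO-B-MAML converges for every $\kappa$, with parameters that do not depend on the initialization (Theorem 3).
4. **Tight Complexity.** We prove matching upper and lower bounds below, at and above the threshold (Theorem 4).
5. **Vanilla MAML.** We locate the corresponding threshold for any number of inner steps (Theorem 5).

## 2 Related Work

**Convergence of MAML.** Fallah et al. (2020) and Ji et al. (2022) choose the meta step size from an estimate of the current gradient norms, computed on extra samples. Ji et al. remark that a constant step size suffices in their experiments. Theorem 5 proves this, under task sampling, on a range of inner step sizes larger than theirs. Mishchenko et al. (2023) show that the B-MAML objective can be non-smooth, and note that SGD then has no standard guarantee.

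**Generalized Smoothness.** Zhang et al. (2020) introduce $(\mathcal L_0,\mathcal L_1)$-smoothness and show that clipping beats constant step sizes on that class. Li et al. (2023) analyze unclipped methods by tuning the step size to $\Delta$. Applied to B-MAML, their theorems give $O(\Delta^2\varepsilon^{-2})$ steps for GD and $O(\Delta^4\varepsilon^{-4})$ for SGD with constant probability. These are the best earlier guarantees we know for unclipped B-MAML without bounded gradients.

**Perturbation-Based Bilevel Methods.** Estimating a hypergradient from perturbed inner solutions goes back to Scellier & Bengio (2017) and, in meta-learning, to Zucchet et al. (2022). That the estimator is the gradient of a penalty function is central to Kwon et al. (2023). See Chen et al. (2025) for higher-order differences and Pan & Yang (2026) for optimal rates in the standard smooth setting. The usual assumption is a bounded upper-level gradient in the inner variable, and even the unbounded-smoothness analysis of Hao et al. (2024) keeps it. We drop it.

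**Techniques.** Lemma 1 is a case of a bound on Jordan products due to Strang (1962). Our lower bounds prescribe the iterates and then interpolate, in the manner of Cartis et al. (2010).

## 3 Preliminaries

### 3.1 B-MAML

Task $i\in\{1,\dots,M\}$ has a training loss $\hat f_i$ and a test loss $f_i$. For $\lambda>0$, define
$$P_i(\theta)=\arg\min_\phi\Big\{\hat f_i(\phi)+\frac\lambda2\|\phi-\theta\|^2\Big\},\qquad F_i=f_i\circ P_i,\qquad F=\frac1M\sum_iF_i .$$
The meta-gradient is $\nabla F_i=J_iv_i$, where
$$J_i=DP_i=\big(I+\nabla^2\hat f_i(P_i)/\lambda\big)^{-1},\qquad v_i=\nabla f_i(P_i).$$

### 3.2 First-order B-MAML

Let $V_{i,\nu}(\theta)$ and $\phi_{i,\nu}(\theta)$ be the minimum and the minimizer of $\nu f_i+\hat f_i+\frac\lambda2\|\cdot-\theta\|^2$. Write $\tau=\nu/\lambda$. The forward and symmetric estimators of Chayti and Jaggi are
$$g^{\rm For}_{i,\nu}=\frac{\phi_{i,0}-\phi_{i,\nu}}{\tau},\qquad g^{\rm Sym}_{i,\nu}=\tfrac12\big(g^{\rm For}_{i,\nu}+g^{\rm For}_{i,-\nu}\big).$$
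FO-B-MAML steps along their average over a batch of tasks. The perturbed solution is characterized by
$$\phi_{i,\nu}=P_i\big(\theta-\tau\nabla f_i(\phi_{i,\nu})\big).\tag{1}$$

Since $\nabla V_{i,\nu}=\lambda(\theta-\phi_{i,\nu})$, the forward estimator is the gradient of $F_{i,\nu}=(V_{i,\nu}-V_{i,0})/\nu$. Let $\Phi$ be the average of the $F_{i,\nu}$ in the forward case, and of the $F_{i,\pm\nu}$ in the symmetric case. Then $\nabla\Phi$ is the full-batch estimator. By convention, $\tau=0$ means the exact meta-gradient, with $\Phi=F$ and $1/\tau=\infty$.

## 4 Unclipped B-MAML

Consider one task with a linear test loss, $\nabla f\equiv v$. A meta-step moves $\theta$ by $-\eta Av$, where $A$ is the Jacobian at $\theta$. It moves the adapted parameter by $-\eta BAv$, where $B$ is the mean Jacobian along the step.

A long step can make $B$ very different from $A$, which is why the curvature is large. But each of these matrices turns a vector by at most $\arcsin\frac{\kappa-1}{\kappa+1}$. If that angle is below $45^\circ$, a step of any length decreases the loss. The angle equals $45^\circ$ at $\kappa_\star$.

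**Lemma 1 (Strang, 1962).** *Let $A,B$ be symmetric with spectra in $[m,b]\subset(0,\infty)$, and let $\kappa=b/m$. Then for all $x$,*
$$\langle x,BA^{-1}x\rangle\ge\gamma\|x\|^2,\qquad \gamma:=\frac{6-\kappa-\kappa^{-1}}8 .$$

We always have $\gamma\le1/2$, and $\gamma$ has the sign of $\kappa_\star-\kappa$. All proofs are in Appendix A.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1 (Training losses).** Each $\nabla^2\hat f_i$ is $\hat L_2$-Lipschitz and satisfies $\mu I\preceq\nabla^2\hat f_i+\lambda I\preceq\kappa\mu I$, where $0<\mu\le\lambda\le\kappa\mu$.

**Assumption 2 (Test losses).** Each $\nabla f_i$ is $L_1$-Lipschitz, and $F(\theta_0)-\inf F\le\Delta$.

**Assumption 3 (Task similarity).** For all $\theta$, $\frac1M\sum_i\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le\zeta^2$.

**Assumption 3′ (Uniform similarity).** For all $\theta$ and $i$, $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\zeta$.

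**Discussion of Assumptions.** Assumptions 1–3 follow Chayti and Jaggi, except that the test losses need not be Lipschitz. Assumption 3 implies Assumption 3′ with $\sqrt M\zeta$ in place of $\zeta$. The perturbed problems are strongly convex for $|\nu|<\mu/L_1$.

For $\hat L_1$-smooth training losses, $\kappa=(\lambda+\hat L_1)/(\lambda-\hat L_1)$, so the threshold is $\lambda=\sqrt2\,\hat L_1$. If the losses are also convex, it is $\lambda=\hat L_1/(2+2\sqrt2)$. Chayti and Jaggi prove generalized smoothness for $\lambda\ge2\hat L_1$, where $\gamma\ge1/3$.

Throughout, we write
$$b=\lambda/\mu,\quad m=b/\kappa,\quad \rho=b^3\hat L_2/\lambda,\quad \ell=L_1+\rho\zeta .$$
Then $1/\kappa\le m\le1\le b\le\kappa$. Each $J_i$ is symmetric and $\rho$-Lipschitz, with spectrum in $[m,b]$. Each $v_i$ is $bL_1$-Lipschitz.

### 5.2 Properties of B-MAML and its Estimators

**Proposition 1.** *Under Assumptions 1–3, put $\mathcal L_1=\rho/m$ and $\mathcal L_0=b^2L_1+\mathcal L_1\zeta$. For any $\theta,\theta'$, with $g=\nabla F(\theta)$ and $D=\|\theta'-\theta\|$:*

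- *(a) $\|\nabla F(\theta')-g\|\le(\mathcal L_0+\mathcal L_1\|g\|)D$;*
- *(b) $\|\nabla F(\theta')\|\le\kappa\|g\|+\mathcal L_0D$;*
- *(c) $\langle\nabla F(\theta'),g\rangle\ge\gamma\|g\|^2-\mathcal L_0D\|g\|$.*

Part (a) is the generalized smoothness of Chayti and Jaggi, for the task average. The new information is in (b) and (c), which have no term $\mathcal L_1\|g\|D$.

**Proposition 2.** *Under Assumptions 1, 2 and 3′, there is a constant $C$ depending only on $\kappa$ such that the following hold for both estimators and all $0\le\tau\le1/(CL_1)$. With $g=\nabla\Phi(\theta)$ and $D=\|\theta'-\theta\|$:*

- *(a) $\nabla F(\theta)$ and every per-task estimator at $\theta$ have norm at most $C(\|g\|+\zeta)$;*
- *(b) $\|\nabla\Phi(\theta')-g\|\le C\min\{\ell+\rho\|g\|,\,1/\tau\}D$;*
- *(c) $\langle\nabla\Phi(\theta'),g\rangle\ge\gamma\|g\|^2-C\ell D\|g\|$;*
- *(d) $\|\nabla F(\theta)-g\|\le C\tau(\|g\|+\zeta)(\ell+\rho\|g\|)$;*
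- *(e) $\Phi(\theta_0)-\inf\Phi\le C(\Delta+\tau\zeta^2)$, and $\|g\|\le C(\sqrt{L_1\Delta}+\zeta)$ whenever $\Phi(\theta)\le\Phi(\theta_0)$.*

**Discussion.** The finite difference keeps the same constant $\gamma$, and it caps the curvature at $C/\tau$. The price is the bias in (d).

### 5.3 Convergence Results

**Theorem 1 (Plain SGD below the threshold).** *Let Assumptions 1–3 hold with $\kappa<\kappa_\star$. Let $\theta_{t+1}=\theta_t-\eta(\nabla F(\theta_t)+z_t)$, where, conditionally on the past, $\|\mathbb E z_t\|\le\beta$ and $\mathbb E\|z_t\|^2\le\sigma^2$. If $\eta\le\gamma/\mathcal L_0$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{4\Delta}{\gamma\eta T}+\frac{2\eta\mathcal L_0\sigma^2}{\gamma}+\frac{(\kappa+1)^2}{\gamma^2}\big(2\beta+\eta\mathcal L_1\sigma^2\big)^2 .$$

Task sampling gives $\beta=0$ and $\sigma\le\zeta$, hence $T=O\big(\mathcal L_0\Delta(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})\big)$. This dependence on $\Delta,\sigma,\varepsilon$ is optimal for bounded-variance gradient oracles, already when $\hat f=0$ (Carmon et al., 2020; Arjevani et al., 2023). With one task and no noise, the bound does not involve $\hat L_2$ at all.

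**Theorem 2 (Clipping is necessary above the threshold).** *Let $\kappa>\kappa_\star$ and $L_1,\hat L_2>0$. There is $D_0=D_0(\lambda,\mu,\kappa,\hat L_2)$ such that the following hold. Each instance is a single task in $\mathbb R^2$ satisfying Assumptions 1 and 2 with a finite gap.*

1. *Consider a rule $\theta_{t+1}=\theta_t-\eta_t(\|\nabla F(\theta_t)\|)\nabla F(\theta_t)$. If $\inf_tG\,\eta_t(G)\ge D_0$ for some $G>0$, then on some instance with a convex quadratic test loss, $\|\nabla F(\theta_t)\|=G$ for all $t$.*
2. *For every constant step size $\eta>0$, there is an instance with a strongly convex quadratic test loss on which gradient descent has $F(\theta_t)\to\infty$ at a geometric rate.*

A time-independent rule that converges on all instances must therefore keep every step shorter than $D_0$. When $\mu=\lambda$, the training losses in these instances are convex too.

**Theorem 3 (Unclipped FO-B-MAML for every $\kappa$).** *Let Assumptions 1, 2 and 3′ hold. Run FO-B-MAML with either estimator, uniformly sampled task batches of any size, inner solutions within distance $\delta$ of exact, and constant step size $\eta$. There is $C$ depending only on $\kappa$ such that, if $0<\tau\le1/(C\ell)$ and $\eta\le\tau/C$, then*
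$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le C\Big(\frac{\Delta+\tau\zeta^2}{\eta T}+\eta\ell\zeta^2+\tau^2\ell^2\zeta^2+\frac{\delta^2}{\tau^2}\Big).$$

Choose $\tau\asymp\varepsilon/(\ell(\varepsilon+\zeta))$, $\eta\asymp\varepsilon^2/(\ell(\varepsilon+\zeta)^2)$ and $\delta\asymp\tau\varepsilon$. For $\varepsilon\zeta\le\ell\Delta$, this gives $T=O\big(\ell\Delta(\varepsilon^{-2}+\zeta^2\varepsilon^{-4})\big)$. None of these choices depends on $\Delta$. By Theorem 2, the exact meta-gradient admits no such guarantee when $\kappa>\kappa_\star$.

**Complexity Comparison.** We now allow tuning to $\Delta$ as well. Fix positive $\lambda,\mu,\kappa,L_1,\hat L_2,\zeta$, and consider all instances satisfying Assumptions 1, 2 and 3′.

Let $N^{\rm GD}(\Delta,\varepsilon)$ be the least $T$ for which gradient descent with some constant step size achieves $\min_{t<T}\|\nabla F(\theta_t)\|\le\varepsilon$ on every instance. Define $N^{\rm FO}$ in the same way for full-batch FO-B-MAML with exact inner solves, optimizing also over $\nu\in(0,\mu/L_1)$.

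**Theorem 4 (Tight complexity).** *Let $p=0$, $\frac12$ or $1$ according as $\kappa<\kappa_\star$, $\kappa=\kappa_\star$ or $\kappa>\kappa_\star$. For either estimator, all sufficiently large $\Delta$ and all sufficiently small $\varepsilon$,*
$$N^{\rm GD}\asymp\frac{\Delta}{\varepsilon^2}\,\Delta^{p/2},\qquad N^{\rm FO}\asymp\frac{\Delta}{\varepsilon^2}\,\min\Big\{\sqrt\Delta,\frac1\varepsilon\Big\}^{p}.$$
*The constants, and the ranges of $\Delta$ and $\varepsilon$, depend only on the fixed parameters.*

**Table 1: Worst-case number of meta-steps in the deterministic setting. The last two rows are tight.**

| Method | $\kappa<\kappa_\star$ | $\kappa=\kappa_\star$ | $\kappa>\kappa_\star$ |
|---|---|---|---|
| Clipped GD (Zhang et al., 2020) | $\Delta/\varepsilon^2$ | $\Delta/\varepsilon^2$ | $\Delta/\varepsilon^2$ |
| GD, earlier bound (Li et al., 2023) | $\Delta^2/\varepsilon^2$ | $\Delta^2/\varepsilon^2$ | $\Delta^2/\varepsilon^2$ |
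| **GD** | $\Delta/\varepsilon^2$ | $\Delta^{5/4}/\varepsilon^2$ | $\Delta^{3/2}/\varepsilon^2$ |
| **Unclipped FO-B-MAML** | $\Delta/\varepsilon^2$ | $\min\{\Delta^{5/4}/\varepsilon^2,\ \Delta/\varepsilon^{5/2}\}$ | $\min\{\Delta^{3/2}/\varepsilon^2,\ \Delta/\varepsilon^3\}$ |

Clipping thus speeds up gradient descent by a factor of order exactly $\Delta^{p/2}$.

## 6 General Discussion

**Extension.** In vanilla MAML, $P_i(\theta)$ is the result of $K$ gradient steps of size $\alpha$ on $\hat f_i$. Each inner step can turn a vector by $\arcsin(\alpha\hat L_1)$, and these angles add.

**Theorem 5 (Vanilla MAML).** *Let each $\hat f_i$ be $\hat L_1$-smooth with $\hat L_2$-Lipschitz Hessian, and let Assumption 2 hold, with $L_1,\hat L_2>0$. Suppose that at every point, both $\nabla f_i$ and $\nabla\hat f_i$ have variance at most $\sigma_0^2$ across tasks.*

1. *If $\alpha\hat L_1<\sin(\pi/4K)$, there is $C$ depending only on $\alpha,K,L_1,\hat L_1,\hat L_2,\sigma_0$ such that SGD with one uniformly sampled task per step and $\eta\le1/C$ satisfies*
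$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le C\Big(\frac{\Delta}{\eta T}+\eta\sigma_0^2\Big).$$
2. *If $\alpha\hat L_1>\sin(\pi/4K)$, then for every $\eta>0$ there is $\Delta$ with the following property. For every $T$, some single task with gap at most $\Delta$ gives $\|\nabla F(\theta_t)\|\ge1$ for all $t\le T$.*

The variance condition is that of Fallah et al. (2020) and Ji et al. (2022). The latter require $\alpha\hat L_1<2^{1/(2K)}-1$, and $2^{1/(2K)}-1\le\frac1{2K}<\sin\frac{\pi}{4K}$. Their whole range therefore lies below the threshold.

**Limitations.** Theorem 4 concerns constant step sizes without momentum, and its constants are not uniform as $\kappa\to\kappa_\star$. It assumes only Lipschitz test gradients, so it does not capture the smaller bias of the symmetric estimator under higher-order smoothness. Theorems 3 and 5 model task sampling but not data noise within a task. Theorem 5 leaves the case of equality open. The instances that establish the thresholds have $f\ne\hat f$, and the thresholds could differ if the two losses must coincide.

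## 7 Conclusion

Whether B-MAML needs clipping is decided by how far the adaptation Jacobian can turn a vector. Below $45^\circ$, the extra curvature is harmless. Above it, the exact meta-gradient needs clipping or a step size tuned to the initialization, while the finite-difference estimator needs neither.

## Appendix A: Missing proofs

Put $c=(b+m)/2$ and $r=(b-m)/2$. Then $r<c$, and $\kappa\ge\kappa_\star$ if and only if $r\ge c/\sqrt2$, with equality in one exactly when it holds in the other.

### A.1 Proofs of Lemma 1 and Proposition 1

Let $\|x\|=1$. The vectors $y=Bx$ and $z=mbA^{-1}x$ lie within distance $r$ of $cx$. Hence
$$2\langle y,z\rangle=\|y+z-cx\|^2+c^2-\|y-cx\|^2-\|z-cx\|^2\ge c^2-2r^2=2mb\gamma,$$
which proves Lemma 1.

For the proposition, let $U_i=J_i(\theta')J_i(\theta)^{-1}$, and let $U$ be their average. Then
$$\nabla F(\theta')=Ug+\frac1M\sum_i\Big[(U_i-I)\big(\nabla F_i(\theta)-g\big)+J_i(\theta')\big(v_i(\theta')-v_i(\theta)\big)\Big].$$
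Since $\|U_i-I\|\le\mathcal L_1D$, the averaged bracket has norm at most $\mathcal L_1\zeta D+b^2L_1D=\mathcal L_0D$. Parts (a), (b) and (c) follow from $\|U-I\|\le\mathcal L_1D$, $\|U\|\le\kappa$ and Lemma 1, respectively. ∎

### A.2 Proof of Proposition 2

Implicit constants depend only on $\kappa$. Assume $\tau bL_1\le1/2$. We write the proof for $\tau>0$; it also applies to $\tau=0$, with $\phi_{i,\pm\nu}=P_i$.

Index the terms of $\Phi$ by $j=(i,\pm)$, and let $w_j=\nabla f_i(\phi_{i,\pm\nu})$. By (1), $w_j(\theta)=v_i(\theta\mp\tau w_j(\theta))$, and the gradient of term $j$ is
$$g_j=\tilde J_jw_j,\qquad \tilde J_j(\theta)=\int_0^1J_i\big(\theta\mp s\tau w_j(\theta)\big)\,ds .$$
The fixed-point equation gives $\|w_j-v_i\|\le\tau bL_1\|w_j\|$, so $\|w_j\|\le2\|v_i\|$. It also shows that $w_j$ is $2bL_1$-Lipschitz. Hence $\tilde J_j$ is $2\rho$-Lipschitz, $\phi_{i,\pm\nu}$ is $2b$-Lipschitz, and $g_j$ is $3b/\tau$-Lipschitz.

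**Part (a).** Fix $\theta$ and put $v=v_1(\theta)$. Assumption 3′ gives $\|v_i(\theta)\|\le(b\|v\|+2\zeta)/m$. It also gives, for every $x$,
$$\nabla F_i(x)=J_1(x)v+O(\zeta+L_1\|x-\theta\|).$$
Take $x=\theta'\mp s\tau w_j(\theta')$. Then $\|x-\theta\|\le2D+\tau\|w_j(\theta)\|$ and $\|w_j(\theta')-v_i(x)\|\le\tau bL_1\|w_j(\theta')\|$. Averaging $J_i(x)w_j(\theta')$ over $s$ and $j$ yields
$$\nabla\Phi(\theta')=\hat J(\theta')v+O\big(\zeta+L_1D+\tau L_1\|v\|\big).\tag{2}$$
Here $\hat J(\theta')$ is an average of values of $J_1$, so it is symmetric with spectrum in $[m,b]$.

Set $\theta'=\theta$ and take $\tau L_1$ small. Then $\|v\|=O(\|g\|+\zeta)$. The same bound follows for every $v_i(\theta)$ and $w_j(\theta)$, which proves (a).

**Parts (b) and (d).** Combine the bound on $w_j(\theta)$ with the $3b/\tau$ Lipschitz bound and with
$$\|g_j(\theta')-g_j(\theta)\|\le\big(2b^2L_1+2\rho\|w_j(\theta)\|\big)D,\qquad \|g_j-\nabla F_i\|\le\tau\|w_j\|\big(\rho\|w_j\|+b^2L_1\big).$$

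**Part (c).** Let $C_1$ be the constant in (b). If $\rho D\le1/(2C_1)$ or $D\le\tau\|g\|/(2C_1)$, then (b) gives $\|\nabla\Phi(\theta')-g\|\le\|g\|/2+C_1\ell D$. This implies (c), because $\gamma\le1/2$.

Otherwise $\zeta+\tau L_1\|g\|=O(\ell D)$. Using (2) at both $\theta$ and $\theta'$, we get $\nabla\Phi(\theta')=\hat J(\theta')\hat J(\theta)^{-1}g+O(\ell D)$. Lemma 1 gives (c).

**Part (e).** Let $E=F(\theta)-\inf F$, and let $x$ minimize $F+\frac{L_1}2\|\cdot-\theta\|^2$. Then $\|\nabla F(x)\|=L_1\|x-\theta\|\le\sqrt{2L_1E}$, so
$$\|v_i(\theta)\|\le\frac{\|\nabla F(x)\|+\zeta}{m}+bL_1\|x-\theta\|=O\big(\sqrt{L_1E}+\zeta\big).\tag{3}$$
The perturbed inner objective is $\mu/2$-strongly convex. At $P_i(\theta)$ it has value $V_{i,0}\pm\nu F_i$ and gradient $\pm\nu v_i$. Therefore $|F_{i,\pm\nu}-F_i|\le\nu\|v_i\|^2/\mu=\tau b\|v_i\|^2$.

For small $\tau L_1$, (3) now gives $|\Phi(\theta)-F(\theta)|\le E/2+O(\tau\zeta^2)$. This proves the first claim. It also shows that $E\le3\Delta+O(\tau\zeta^2)$ when $\Phi(\theta)\le\Phi(\theta_0)$, and (3) gives the second claim. ∎

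### A.3 Proofs of Theorems 1 and 3

**Theorem 1.** Let $g=\nabla F(\theta_t)$ and $\bar\theta=\theta_t-\eta g$. By Proposition 1(c) and (b),
$$F(\bar\theta)\le F(\theta_t)-\|g\|^2\int_0^\eta(\gamma-\mathcal L_0s)\,ds\le F(\theta_t)-\frac{\gamma\eta}2\|g\|^2,\qquad\|\nabla F(\bar\theta)\|\le(\kappa+1)\|g\|.$$
Apply Proposition 1(a) with base point $\bar\theta$. With $y=(\kappa+1)(\beta+\eta\mathcal L_1\sigma^2/2)$, the conditional expectation satisfies
$$\mathbb E F(\theta_{t+1})\le F(\bar\theta)+\eta y\|g\|+\eta^2\mathcal L_0\sigma^2/2 .$$
Use $y\|g\|\le\gamma\|g\|^2/4+y^2/\gamma$ and sum over $t$. ∎

**Theorem 3.** Let $g=\nabla\Phi(\theta_t)$. The update direction is an unbiased estimate of $g$ plus an error of norm at most $\beta=2\delta/\tau$. By Proposition 2(a) and (b),
$$\mathbb E\Phi(\theta_{t+1})\le\Phi(\theta_t)-\eta\|g\|^2+\eta\beta\|g\|+O(\eta^2)\min\{\ell+\rho\|g\|,1/\tau\}\big(\|g\|^2+\beta^2+\zeta^2\big).$$
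Use the bound $1/\tau$ on the terms $\|g\|^2$ and $\beta^2$. For the last term, use $(\ell+\rho\|g\|)\zeta^2\le2\ell\zeta^2+\ell\|g\|^2$. Since $\eta/\tau$ and $\eta\ell$ are small,
$$\mathbb E\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac\eta4\|g\|^2+O(\eta\beta^2+\eta^2\ell\zeta^2).$$
Sum over $t$ and apply (e). Finally, $\|\nabla F(\theta_t)\|=O(\|g\|+\tau\ell\zeta)$. This follows from (a) if $\|g\|\ge\zeta$, and from (d) otherwise. ∎

### A.4 Construction of the hard instances

**Turning matrices.** Fix $\vartheta\in(0,\pi/3]$. Let $u_k\in\mathbb R^2$ be the unit vector at angle $k\vartheta$, so that $u_0=e_1$. In the positively oriented basis $(u_k,u_k^\perp)$, define
$$S_k=I+\sin\vartheta\begin{pmatrix}-\sin\vartheta&\cos\vartheta\\ \cos\vartheta&\sin\vartheta\end{pmatrix}.$$
Then $S_k$ is symmetric, $\|S_k-I\|=\sin\vartheta$, and $S_ku_k=\cos\vartheta\,u_{k+1}$. In an eigenbasis of $S_k$, the squared coordinates of $u_k$ are $(1\pm\sin\vartheta)/2\ge1/16$.

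The next lemma builds a gradient map whose Jacobian is $A$ near the iterates and which acts as $B$ from one iterate to the next. It loses nothing in the eigenvalue bounds, which the critical case requires.

**Lemma 2.** *There is an absolute constant $C_0\ge2$ with the following property. Let $c'\in\mathbb R$, $r',R>0$ and $\xi\in(0,\frac12]$. Suppose that:*

- *$A,B$ are symmetric $2\times2$ matrices with $\|A-c'I\|\le r'$ and $\|B-c'I\|\le(1-\xi)r'$;*
- *$u$ is a unit vector whose coordinates in an orthonormal eigenbasis of $B$ have absolute value at least $1/4$;*
- *the nodes $0=s_0<s_1<\cdots$ have gaps at least $C_0R/\xi$.*

*Then there is a smooth $\Psi:\mathbb R^2\to\mathbb R$ such that $\|\nabla^2\Psi-c'I\|\le r'$, the Hessian $\nabla^2\Psi$ is $(C_0r'/R)$-Lipschitz, and*
$$\nabla\Psi(s_tu+x)=s_tBu+Ax\qquad\text{for all }t\text{ and }\|x\|\le R.$$

*Proof.* Subtracting $c'\|x\|^2/2$ and rescaling, we may assume $c'=0$ and $r'=R=1$.

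*A bump with Hessian $A$.* Fix a smooth $a$ supported in some $[-a_0,a_0]$, with $|a''|\le1$ and $a(x)=x^2/2$ on $[-1,1]$. To obtain it, take a function whose second derivative is a plateau of height 1, and multiply it by a wide cutoff.

Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-a_0,a_0]$. Make it so wide that $k=\|\chi''\|_\infty$ satisfies $k\|a\|_\infty\le1/2$ and $k\|a'\|_\infty^2\le1/4$. Since $1-\chi\ge0$, Taylor's formula gives $\chi'^2\le2k(1-\chi)$.

Let $H$ be the Hessian of $a(x)\chi(y)$. The diagonal entries of $I\pm H$ are at least $1-\chi$ and $1/2$, and the squared off-diagonal entry is at most $(1-\chi)/2$. So $I\pm H\succeq0$, that is, $\|H\|\le1$.

In an eigenbasis of $A$, with eigenvalues $\alpha_1,\alpha_2$, put
$$\psi(x,y)=\alpha_1a(x)\chi(y)+\alpha_2a(y)\chi(x).$$
On $[-a_0,a_0]^2$ its Hessian is $\mathrm{diag}(\alpha_1a''(x),\alpha_2a''(y))$. Outside this square, one of the two terms vanishes locally. Thus $\|\nabla^2\psi\|\le1$, and $\nabla\psi(x)=Ax$ on the unit disc. The support of $\psi$ lies in a disc of radius $R_1$, and $R_1$ and the third derivatives of $\psi$ are bounded by absolute constants.

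*A background with mean Hessian $B$.* Work in the eigenbasis of $B$, with eigenvalues $\beta_j$, signed so that the coordinates $u^j$ are positive. If $C_0\ge8(R_1+1)$, consecutive points $s_tu^j$ are at least $2(R_1+1)/\xi$ apart.

On each such interval, take a smooth function with values in $[0,1]$ and slope at most 2, equal to 0 within $R_1$ of the endpoints and to 1 at distance more than $R_1+1$ from them. Its mean is at least $1-\xi\ge|\beta_j|$. Multiply it by a number in $[-1,1]$ so that its mean becomes $\beta_j$.

These pieces, extended by zero to the negative half-line, define a smooth function $p_j''$. Take $p_j'(0)=0$. Then $p_j'(s_tu^j)=\beta_js_tu^j$.

Finally, let
$$\Psi(x)=p_1(x^1)+p_2(x^2)+\sum_t\psi(x-s_tu).$$
The bumps have disjoint supports, and both $p_j''$ vanish on those supports. All the claims follow, after enlarging $C_0$ if necessary. ∎

**From $\Psi$ to a training loss.** Apply Lemma 2 with $c'=c$ and $r'=r$. Put $\hat f=\lambda(\Psi^*-\frac12\|\cdot\|^2)$, where $\Psi^*$ is the convex conjugate.

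Up to a constant, the inner objective is $\lambda(\Psi^*(\phi)-\langle\phi,\theta\rangle)$, so $P=\nabla\Psi$. The matrix $\nabla^2\hat f+\lambda I=\lambda\nabla^2\Psi^*$ has spectrum in $[\mu,\kappa\mu]$ and is Lipschitz with constant $\lambda C_0r/(m^3R)$. Assumption 1 therefore holds whenever
$$R\ge R_0:=\lambda C_0r/(m^3\hat L_2).$$

### A.5 Proof of Theorem 2

Take $A=cS_0$, $B=cS_1$, $u=u_1$, $R=R_0$ and $\theta_0=0$. We will use angles $\vartheta\ge\pi/4$ with $c\sin\vartheta<r$. For these, $\xi=1-c\sin\vartheta/r$ lies in $(0,\frac12)$.

**Part 1.** Take $\vartheta=\pi/4$, $D_0=C_0R_0/\xi$, and nodes $s_{t+1}=s_t+G\eta_t(G)$. Then $Ae_1=cu/\sqrt2$ and $Bu=ce_2/\sqrt2$. Let
$$f(\phi)=\frac{L_1}2\Big(\phi_1-\frac{\sqrt2\,G}{cL_1}\Big)^2 .$$
The point $P(s_tu)=s_tBu$ has first coordinate zero. So $\nabla F(s_tu)=-(\sqrt2G/c)Ae_1=-Gu$. By induction, $\theta_t=s_tu$.

**Part 2.** Take $\vartheta$ slightly larger than $\pi/4$. Then $y=Bu$ has first coordinate $y_1<0$. The matrix $I-yy^\top/\|y\|^2+e_1e_1^\top/|y_1|$ is positive definite and maps $y$ to $-e_1$. A multiple $Q$ of it has $\|Q\|\le L_1$ and $Qy=-\beta e_1$ for some $\beta>0$.

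Let $f(\phi)=\frac12\phi^\top Q\phi-G\phi_1$, and choose the nodes
$$s_{t+1}=s_t+\eta c\cos\vartheta\,(G+\beta s_t).$$
For large $G$ their gaps satisfy Lemma 2. Since $\nabla f(s_ty)=-(G+\beta s_t)e_1$, gradient descent has $\theta_t=s_tu$. Both $s_t$ and $F(\theta_t)=f(s_ty)$ grow geometrically. ∎

### A.6 Proof of Theorem 4

Constants may now depend on all the fixed parameters. Put $\Lambda=\min\{\sqrt\Delta,1/\tau\}$, where $\tau=0$ for gradient descent. In all cases $\Lambda=\Omega(1)$.

**Upper bounds.** For FO-B-MAML, take $\tau$ to be a small multiple of $\varepsilon$. By Proposition 2(d), it suffices to reach a point where $g=\nabla\Phi(\theta)$ has norm at most $\varepsilon/2$.

Let $\Lambda_\theta$ be the Lipschitz constant in (b) at $\theta$, and let $\ell'=C\ell$ be the constant in (c). By (e), there is $\bar\Lambda\asymp\Lambda$ with $\Lambda_\theta\le\bar\Lambda$ on $\{\Phi\le\Phi(\theta_0)\}$. Parts (b) and (c) give
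$$\Phi(\theta)-\Phi(\theta-\eta g)\ge\|g\|^2\int_0^\eta\max\{1-\Lambda_\theta s,\ \gamma-\ell's\}\,ds .$$

- If $\gamma>0$, take $\eta=\gamma/\ell'$. The integral is at least $\gamma\eta/2$.
- If $\gamma<0$, take $\eta=1/\bar\Lambda$. The integral is at least $\eta/2$.
- If $\gamma=0$, take $\eta=(2\ell'\bar\Lambda)^{-1/2}$. When $\eta\Lambda_\theta\le1$, the integral is at least $\eta/2$. Otherwise it is at least $1/(2\Lambda_\theta)-\ell'\eta^2/2\ge1/(4\Lambda_\theta)$. In that case $\|g\|\ge\varepsilon/2$ implies $\|g\|^2/\Lambda_\theta\ge\|g\|^2/(C(\ell+\rho\|g\|))=\Omega(\varepsilon^2)$.

In each case $\eta\asymp\Lambda^{-p}=O(1)$, and the iterates stay in the sublevel set. Each step with $\|g\|\ge\varepsilon/2$ lowers $\Phi$ by $\Omega(\eta\varepsilon^2)$. By (e), there are $O(\Delta\Lambda^p/\varepsilon^2)$ such steps.

**Lower bounds.** Suppose that $(\eta,\tau)$ succeeds within $T$ steps on every instance. Note that $\tau L_1\le\tau bL_1<1$, and that $\hat f=0$ satisfies Assumption 1. We establish three constraints.

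*Step 1: $\tau=O(\varepsilon)$.* Take two tasks on $\mathbb R$ with $\hat f_i=0$, $\theta_0=0$, and
$$f_1'=\zeta,\qquad f_2'(\phi)=-\zeta+L_1(\tau\zeta-|\phi|)_+ .$$
Assumption 3′ holds, and the gap is at most $\zeta^2/L_1\le\Delta$. By (1), $\phi_{1,\pm\nu}(0)=\mp\tau\zeta$ and $\phi_{2,\pm\nu}(0)=\pm\tau\zeta$. Both estimators therefore average to zero, and the method never moves. Hence $F'(0)=L_1\tau\zeta/2\le\varepsilon$.

*Step 2: $T\ge\Delta/(16\eta\varepsilon^2)$.* Take one task on $\mathbb R$ with $\hat f=0$ and $\theta_0=0$. Let $f'=-2\varepsilon$ up to $\Delta/(4\varepsilon)$, then rise with slope $L_1$ to zero and stay there. The gap is at most $\Delta$. While $\theta_t\le\Delta/(8\varepsilon)$, the gradient and both estimators equal $-2\varepsilon$, so $\theta_t=2\eta\varepsilon t$. The claim follows.

*Step 3: $\eta=O(\Lambda^{-p})$.* For $p=0$, take $\hat f=0$, $f(\phi)=L_1\phi^2/2$ and $\theta_0=\sqrt{2\Delta/L_1}$. Each update direction equals $k\theta$ for a constant $k\ge L_1/2$. If $\eta\ge4/L_1$, then $|\theta_t|$ never decreases and the method fails.

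Now let $\kappa\ge\kappa_\star$, and suppose $\eta\ge C_2\Lambda^{-p}$ for a large constant $C_2$. We build a task on which the method never succeeds. Take $\vartheta=\pi/4$, $A=cS_0$, $B=cS_1$ and $u=u_1=(1,1)/\sqrt2$. With a constant $C_1$ fixed below, put
$$G=\frac{\sqrt{L_1\Delta}}{C_1},\qquad R=\max\{R_0,\tau G\},\qquad s=\frac{\eta Gc}{\sqrt2},\qquad h=\frac{sc}{\sqrt2}.$$
For large $\Delta$ we have $R\le G/L_1$. Also $s/R\asymp\eta\Lambda$, which is large when $C_2$ is. Use the nodes $s_t=ts$.

- If $\kappa>\kappa_\star$, apply Lemma 2 to $A$ and $B$ with $\xi=1-c/(\sqrt2r)$, and set $\omega=0$.
- If $\kappa=\kappa_\star$, set $\omega=\xi=C_0R/s\le1/2$, and apply Lemma 2 to $A$ and $(1-\xi)B+\xi cI$.

In both cases we obtain a training loss with
$$P(tsu+x)=th\,(\omega,1)+Ax\qquad(\|x\|\le R).$$

Fix a smooth 1-periodic function $W$ with $W'=1$ on $[-\frac14,\frac14]$. Let $q'=-G$ up to $G/L_1$, then rise with slope $L_1/4$ to zero and stay there. The test loss is
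$$f(\phi)=q(\phi_1-\omega\phi_2)-G\omega h\,W(\phi_2/h).$$

We check Assumption 2 with $\theta_0=0$. The gradient of $f$ is Lipschitz with constant at most $\frac5{16}L_1+\|W''\|_\infty G\omega/h$. The second term is zero if $\kappa>\kappa_\star$. It is $O(1/(\eta^2\Lambda))$ if $\kappa=\kappa_\star$. So $f$ is $L_1$-smooth for large $C_2$. Since $\omega h=O(R)=O(G/L_1)$, the gap is at most
$$3G^2/L_1+2G\omega h\|W\|_\infty=O(G^2/L_1),$$
with a constant independent of $C_1$ and $C_2$. Choose $C_1$ so that this is at most $\Delta$.

Next, $\tau GAe_1=\frac{\tau Gc}2(1,1)$, and $\frac{\tau Gc}{2}\le\min\{G/L_1,\,h/4\}$. Therefore
$$\nabla f=-G(1,-\omega)-G\omega(0,1)=-Ge_1$$
at $P(tsu)$ and at $P(tsu\pm\tau Ge_1)=P(tsu)\pm\tau GAe_1$. By (1), the latter points are the perturbed solutions.

So the exact meta-gradient and both estimators at $tsu$ equal $-GAe_1=-Gcu/\sqrt2$. The iterates are $\theta_t=tsu$, and $\|\nabla F(\theta_t)\|=Gc/\sqrt2>\varepsilon$ for all $t$. This contradiction completes Step 3.

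Steps 2 and 3 give $T=\Omega(\Delta\Lambda^p/\varepsilon^2)$. For gradient descent, $\Lambda=\sqrt\Delta$. For FO-B-MAML, Step 1 gives $\Lambda=\Omega(\min\{\sqrt\Delta,1/\varepsilon\})$. ∎

### A.7 Proof of Theorem 5

Now $\nabla F_i=J_i^\top v_i$, where $J_i=DP_i$ is a product of $K$ symmetric matrices, each within $\alpha\hat L_1$ of $I$. The maps $J_i$ are bounded and Lipschitz, and the $v_i$ are Lipschitz. Constants depend only on the parameters listed in the theorem.

**Part 1.** Let $\sin\vartheta=\alpha\hat L_1$, so that $2K\vartheta<\pi/2$. Each factor turns a vector by at most $\vartheta$ and multiplies its length by at least $1-\sin\vartheta$. Hence, for all $i,j,x,y,v$,
$$\langle J_i(x)^\top v,J_j(y)^\top v\rangle\ge\gamma_K\|v\|^2,\qquad\gamma_K=(1-\sin\vartheta)^{2K}\cos(2K\vartheta)>0.\tag{4}$$

Fix $\theta$. Let $x_{i,k}$ and $x_k$ be the inner iterates from $\theta$ on $\hat f_i$ and on the mean training loss $\hat f$. Then
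$$\|x_{i,k+1}-x_{k+1}\|\le(1+\alpha\hat L_1)\|x_{i,k}-x_k\|+\alpha\|\nabla\hat f_i(x_k)-\nabla\hat f(x_k)\|.$$
Let $v$ be the gradient of the mean test loss at $x_K$. The recursion shows that $v_i(\theta)-v$ has root mean square $O(\sigma_0)$ over $i$. For the sampled task $j$, put $g_j=\nabla F_j(\theta)$. Then $\|\nabla F(\theta)\|^2\le\mathbb E\|g_j\|^2=O(\|v\|^2+\sigma_0^2)$.

Suppose first that $\|v\|>C_1\sigma_0$, for a large constant $C_1$. Let $\bar J_{ij}$ be the mean of $J_i$ along the step. Smoothness of $f_i$ gives
$$F(\theta-\eta g_j)\le F(\theta)-\frac\eta M\sum_i\langle\bar J_{ij}^\top v_i,J_j^\top v_j\rangle+O(\eta^2\|g_j\|^2).$$
By (4), each inner product is at least $\gamma_K\|v\|^2-O(\|v_i-v\|\|v_j\|+\|v\|\|v_j-v\|)$. Its average over $i$ and $j$ is therefore at least $\gamma_K\|v\|^2/2$. For small $\eta$, the expected decrease is $\Omega(\eta\|v\|^2)$, hence $\Omega(\eta\|\nabla F(\theta)\|^2)$.

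Suppose instead that $\|v\|\le C_1\sigma_0$. Then $\frac1M\sum_i\|v_i(\theta)\|=O(\sigma_0)$, so $\|\nabla F(\theta')-\nabla F(\theta)\|=O(\|\theta'-\theta\|)$ for all $\theta'$. The expected decrease is at least $\eta\|\nabla F(\theta)\|^2-O(\eta^2\sigma_0^2)$.

Summing over the steps proves Part 1.

**Part 2.** Use the turning matrices with $\vartheta=\pi/(4K)$, and write $k_0=\cos\vartheta$. For $0\le k<K$, put $A_k=S_{K-1-k}$ and $B_k=S_{K+k}$. Then
$$A_0\cdots A_{K-1}e_1=k_0^Ku_K,\qquad B_ku_{K+k}=k_0u_{K+k+1},\qquad u_{2K}=e_2 .$$

Choose $r'$ with $\sin\vartheta<r'<\min\{\alpha\hat L_1,2\sin\vartheta\}$, and put $\xi=1-\sin\vartheta/r'$. Choose $R$ with $C_0r'/R\le\alpha\hat L_2/2$. Let $s=\eta Gk_0^K$. Take $G$ so large that $Gk_0^K\ge1$ and $sk_0^K\ge C_0R/\xi$. This choice does not depend on $T$.

Apply Lemma 2 with $c'=0$ to $A_k-I$ and $B_k-I$, with direction $u_{K+k}$ and nodes $tsk_0^k$. This gives functions $\Psi_k$, which we normalize by $\Psi_k(0)=0$.

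We next make them compactly supported. Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $\tilde\Psi_k(x)=\Psi_k(x)\,\chi(\Gamma^{-1}\log\|x\|)$.

For $j\le2$, the $j$-th derivative of $\Psi_k$ has norm at most $r'\|x\|^{2-j}$. For $1\le j\le3$, the $j$-th derivative of the cutoff is $O(\Gamma^{-1}\|x\|^{-j})$ and vanishes for $\|x\|\le e^\Gamma$. So the cutoff raises the bounds on the second and third derivatives by $O(1/\Gamma)$. For large $\Gamma$, these derivatives are bounded by $\alpha\hat L_1$ and $\alpha\hat L_2$, and $\tilde\Psi_k=\Psi_k$ near the first $T+1$ nodes.

Let a ball centered at the origin contain all these supports and nodes. Choose $z\in\mathbb R^2$ so long that its translates by $kz$ are disjoint. Define
$$\alpha\hat f(x)=-\langle z,x\rangle-\sum_{k<K}\tilde\Psi_k(x-kz),\qquad f(\phi)=\frac{L_1}2\Big(\phi_1-Kz_1-\frac G{L_1}\Big)^2 .$$

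For $t\le T$, one inner step maps $kz+tsk_0^ku_{K+k}$ to $(k+1)z+tsk_0^{k+1}u_{K+k+1}$, with Jacobian $A_k$. Hence $P(tsu_K)=Kz+tsk_0^{2K}e_2$, where $\nabla f=-Ge_1$. It follows that
$$\nabla F(tsu_K)=-GA_0\cdots A_{K-1}e_1=-Gk_0^Ku_K .$$
From $\theta_0=0$, gradient descent therefore has $\theta_t=tsu_K$ and $\|\nabla F(\theta_t)\|\ge1$ for all $t\le T$. The gap is at most $\Delta=G^2/(2L_1)$. ∎
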